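# Distribution Mismatch of GP-Guided Diffusion Sampling via the Gaussian Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu et al. (2026) guide a diffusion model with a Gaussian process (GP) fitted to a black-box reward. Their main theorem bounds the total-variation distance between the generated distribution and the reward-conditioned target. We give a short proof that uses no stochastic calculus. It compares the sampler directly with the true target and bounds each step by the Gaussian log-Sobolev inequality, after which the discretization errors telescope. Several terms, factors and assumptions of the original result turn out to be unnecessary. The discretization term printed by Hu et al. omits a dependence on the time horizon. We show by example that some such dependence is needed, and obtain one no larger than their argument gives.

## 1 Introduction

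Guidance steers a pre-trained diffusion model using the gradient of a reward (Chung et al., 2023; Bansal et al., 2024). When the reward is a black box, the BReaD algorithm of Hu et al. (2026) uses the likelihood of a GP surrogate instead. Their Theorem 1 splits the resulting error into five parts: GP approximation, initialization, score estimation, discretization and posterior averaging.

Their proof compares the sampler with the reverse SDE of an intermediate, GP-conditioned distribution. From Chen et al. (2023) it imports a localized Girsanov argument, a score perturbation estimate and moment bounds. It then transfers the errors back to the true target, which takes further density-ratio bounds and a stability estimate for gradients of posterior expectations. We know of no other proof, and Appendix A reviews related work. We therefore ask:

<p align="center"><i>Can the sampler be compared with the true target directly, one step at a time?</i></p>

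Two observations make this possible. First, each step of the sampler is Gaussian. The log-Sobolev inequality therefore bounds its error by a difference of scores, and the sum over steps depends on the smoothness of the target only through its Fisher information. Second, although smoothness is assumed only for the GP-conditioned distribution, one integration by parts bounds the Fisher information of the true target. The intermediate reverse process is then not needed.

This paper makes three contributions.

- We prove the theorem from textbook information inequalities. A single lemma, proved in full, replaces the imported discretization analysis.
- We remove the terms involving the constants $B_k$ and $M_k$ of Hu et al. and reduce their exponential factors. A Lipschitz score is needed only at time $0$.
- We correct the discretization term. Their printed bound, read with an absolute constant, is false for very long horizons $T$. Our bound implies it as printed when $T\lesssim L_k^2$, and for every $T\ge1$ once the factor $\sqrt T$ dropped in their proof is restored.

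## 2 Preliminaries

Throughout, $\gamma=\mathcal N(0,I_d)$, and $\lesssim$ hides only absolute constants.

### 2.1 Score-Based Generative Models

For a distribution $\nu$ on $\mathbb R^d$, let $\nu_t$ be the law of $X_t=e^{-t}X_0+\sqrt{1-e^{-2t}}\,\xi$, where $X_0\sim\nu$ and $\xi\sim\gamma$ are independent. Differentiating the Gaussian kernel gives Tweedie's formula

$$\nabla\log\nu_t(X_t)=-\mathbb E[\xi\mid X_t]\big/\sqrt{1-e^{-2t}}.\tag{1}$$

Let $q$ be the data distribution and $s^\theta_t$ an estimate of $\nabla\log q_t$. The posterior mean and its prediction are

$$m_t(x)=e^tx+\lambda_t\nabla\log q_t(x),\qquad \hat x_t(x)=e^tx+\lambda_ts_t^\theta(x),\qquad\lambda_t:=e^t-e^{-t}.\tag{2}$$

Fix a step size $h\le1$ and a horizon $T=Nh$. Given vector fields $\tilde s_t$, the sampler draws $Y_N\sim\gamma$, iterates

$$Y_{j-1}\mid Y_j\ \sim\ Q_j(\cdot\mid Y_j):=\mathcal N\big(\alpha Y_j+\beta\,\tilde s_{jh}(Y_j),\ wI_d\big),\tag{3}$$

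and returns $Y_0$. We allow both

$$(\alpha,\beta,w)=(1+h,\ 2h,\ 2h)\qquad\text{and}\qquad(\alpha,\beta,w)=\big(e^h,\ 2(e^h-1),\ e^{2h}-1\big).$$

The first is the Euler–Maruyama step in Algorithm 1 of Hu et al. The second is the exponential integrator, which freezes only the score and is the scheme analyzed in their appendix.

### 2.2 Information Inequalities

We use data processing, Pinsker's inequality $D_{\rm TV}\le\sqrt{D_{\rm KL}/2}$, and the following standard facts.

**Chain rule.** Suppose two Markov chains have the same initial law. The KL divergence between their final laws is at most the sum of the KL divergences between their transition kernels, averaged along the first chain.

**Gaussian log-Sobolev inequality** (Gross, 1975). If $Q=\mathcal N(a,wI_d)$ and $P$ is a positive, locally Lipschitz probability density, then

$$D_{\rm KL}(P\|Q)\le\frac w2\,\mathbb E_P\|\nabla\log(P/Q)\|^2.\tag{4}$$

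**Entropy decay** (Bakry et al., 2014, Theorem 5.2.1). This equivalent form of (4) is also used by Hu et al.:

$$D_{\rm KL}(\nu_T\|\gamma)\le e^{-2T}D_{\rm KL}(\nu\|\gamma).\tag{5}$$

## 3 Guidance Sampling with a GP Likelihood

### 3.1 Problem Setup

Let $f^\star:\mathbb R^d\to[0,1]$ be the reward, $y^\star\in[0,1]$ the target value, and $\tau^2$ the observation-noise variance. Fix an iteration $k$ and condition on the observations so far, so that the GP posterior mean $\mu_k$ and variance $\sigma_k^2$ are fixed functions. The true and surrogate likelihoods are

$$\ell(x)=\mathcal N\big(y^\star;f^\star(x),\tau^2\big),\qquad\ell_k(x)=\mathcal N\big(y^\star;\mu_k(x),\sigma_k^2(x)+\tau^2\big).$$

The target is $p=q\ell/Z$ and the GP-conditioned distribution is $p^k=q\ell_k/Z_k$, where $Z$ and $Z_k$ are normalizers. Subroutine A of BReaD, at the unit guidance strength used in its analysis, runs (3) with

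$$\tilde s_t=s_t^\theta+\nabla(\log\ell_k\circ\hat x_t).$$

Let $\hat p$ be the law of its output. Hu et al. write $q_{y^\star}$, $q^k_{{\rm GP},y^\star}$ and $\hat q^k_{y^\star}$ for $p$, $p^k$ and $\hat p$.

### 3.2 Distribution Mismatch

**Theorem 1 (Distribution mismatch).** *Under Assumptions 1–4 of Appendix B.2, both versions of the sampler satisfy*

$$D_{\rm TV}(p,\hat p)\lesssim\varepsilon_{{\rm GP},k}+\varepsilon_{\rm init}+\varepsilon_{\rm score}+\varepsilon_{\rm disc}+\varepsilon_{\text{post-avg}},$$

*where the five terms are given in (7).*

*Proof.* Appendices B.4 and B.5 contain the whole argument. ∎

## 4 Discussion

The posterior-averaging error is defined along the true target, so using that target as the reference lets it enter with no change of measure. The GP-conditioned distribution is needed only for the Fisher information and the initialization. The theorem treats the GP errors and the posterior-averaging error as parameters, as Hu et al. do, and does not assert that they vanish. We do not determine the optimal dependence on $T$ when $T\gg L_k^2$.

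## A Related Work

**Bounds under finite Fisher information.** Chen et al. (2023) assume a Lipschitz score at all times. Conforti et al. (2023) show, for a slightly different integrator, that finite Fisher information suffices. Their proof uses Girsanov's theorem and the Itô dynamics of the score, and Koike (2026) obtains related bounds through the Föllmer process. Our Lemma 1 is a bound of this kind. The idea of relying on Fisher information is due to Conforti et al., and our contribution is the short proof.

**Discrete-time analyses.** Reeves and Pfister (2025) give an elementary proof that combines the chain rule, the I-MMSE identity and a telescoping sum. Wainwright (2026) gives a short proof of a bound adapted to the data. Both treat a Gaussian-smoothed target and a sampler whose noise variance matches a stochastic-localization process, so their statements do not cover (3). We keep the chain rule (see also Lu, 2026) and the telescoping, and use (4) for the single step. We have not seen (4) used in this way. It reaches the unsmoothed target and needs no matching of variances. The Gaussian-tilt form of the reverse kernel is standard (see Chen et al., 2026).

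**Other ingredients.** Identity (13) goes back to Blachman (1965); see also De Bortoli et al. (2024). The integration by parts in B.4.2 is familiar from the analysis of Langevin algorithms (Chewi et al., 2022). The error parameters and the pointwise calculus estimates in B.4.1 and B.4.3 follow Hu et al. and are rederived here. Zhou (2026) also places score errors in the tails, to make Wasserstein distances diverge at a fixed horizon. Appendix C concerns total variation as the horizon grows.

## B Distribution Mismatch Analysis

### B.1 Notations and Definitions

For a time-dependent vector field $a$, define the seminorm

$$\|a\|_\star^2:=h\sum_{j=1}^N\mathbb E_{p_{jh}}\|a_{jh}\|^2.$$

The constants $r_k,r_{\nabla,k},v_k,v_{\nabla,k},B^\star$ in the table come from Assumption 1.

| Notation | Definition |
|---|---|
| $\mathcal I(p)$ | Fisher information $\mathbb E_p\Vert\nabla\log p\Vert^2$ |
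| $u_t$ | Score error $s^\theta_t-\nabla\log q_t$ |
| $\bar\ell_t(x)$ | $\mathbb E[\ell(X_0)\mid X_t=x]$ for $X_0\sim q$ |
| $\bar\epsilon_{\rm uncond}^2$ | $h\sum_{j=1}^N\lambda_{jh}^2\,\mathbb E_{q_{jh}}\Vert u_{jh}\Vert^2$ |
| $\bar\epsilon_{\rm Hess}^2$ | $h\sum_{j=1}^N\lambda_{jh}^2\,\mathbb E_{q_{jh}}\Vert\nabla u_{jh}\Vert_{\rm op}^2$ |
| $\epsilon_{\text{post-avg}}$ | $\Vert\nabla(\log\ell\circ m_t)-\nabla\log\bar\ell_t\Vert_\star$ |
| $\omega$, $c_\tau$ | $e^{1/(4\tau^2)}$ and $e^{-1/(2\tau^2)}/(\sqrt{2\pi}\,\tau)$ |
| $L_\tau$, $L_{\tau,\rm Var}$ | $1/(\sqrt{2\pi e}\,\tau^2)$ and $1/(2\sqrt{2\pi}\,\tau^3)$ |
| $a_k$ | $(L_\tau r_k+L_{\tau,\rm Var}v_k^2)/c_\tau$ |
| $\delta_k$ | $\frac1{\tau^2}\Big[(1+r_k)r_{\nabla,k}+\big(r_k+\frac{v_k^2}{\tau^2}\big)B^\star+\frac{v_{\nabla,k}}2\big(\frac{(1+r_k)^2}{\tau^2}+1\big)\Big]$ |

### B.2 Preliminaries

Hu et al. make each of the following assumptions, either in their numbered list or where they introduce the corresponding constant. Their remaining assumptions are not needed.

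**Assumption 1 (Reward and surrogate).** Everywhere on $\mathbb R^d$,

$$\|\nabla f^\star\|\le B^\star,\quad|\mu_k-f^\star|\le r_k,\quad\|\nabla\mu_k-\nabla f^\star\|\le r_{\nabla,k},\quad\sigma_k^2\le v_k^2,\quad\|\nabla\sigma_k^2\|\le v_{\nabla,k}.$$

**Assumption 2 (Score error).** At every grid time, $\mathbb E_{q_t}\|u_t\|^2\le\epsilon_{\rm uncond}^2$.

**Assumption 3 (Smoothness and second moment).** The score $\nabla\log p^k$ is $L_k$-Lipschitz on $\mathbb R^d$, and $\mathfrak m_2^2:=\mathbb E_q\|x\|^2<\infty$.

**Assumption 4 (Guidance).** The field $\nabla\log\ell_k$ is bounded by $G_k$ and is $\tilde L_k$-Lipschitz. For $t\in[0,T]$, we have $\|\nabla\hat x_t\|_{\rm op}\le\hat J_{\max}$ and $\|\nabla m_t\|_{\rm op}\le J_{\max}$.

Since $m_0$ is the identity, $J_{\max}\ge1$. Since $|y^\star-f^\star|\le1$, we have $c_\tau\le\ell\le\omega^2c_\tau$, and the same bounds hold for the averages $Z$ and $\bar\ell_t$. Bayes' rule then gives

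$$p_t=q_t\,\bar\ell_t/Z\le\omega^2q_t\qquad(t\ge0).\tag{6}$$

### B.3 Complete Distribution Mismatch Bound

The terms in Theorem 1 are

$$\begin{aligned}
\varepsilon_{{\rm GP},k}&=a_k+J_{\max}\delta_k\sqrt T,\\
\varepsilon_{\rm init}&=e^{-T}\sqrt{D_{\rm KL}(p^k\|\gamma)},\\
\varepsilon_{\rm score}&=\omega\sqrt{\epsilon_{\rm uncond}^2T+\hat J_{\max}^2\tilde L_k^2\bar\epsilon_{\rm uncond}^2+G_k^2\bar\epsilon_{\rm Hess}^2},\\
\varepsilon_{\rm disc}&=\sqrt{(L_k+T)\,dh}+\omega h\,\mathfrak m_2,\\
\varepsilon_{\text{post-avg}}&=\epsilon_{\text{post-avg}}.
\end{aligned}\tag{7}$$

**Comparison with Hu et al.** Put $\omega_k:=(1+v_k^2/\tau^2)^{1/4}e^{(1+r_k)^2/(4\tau^2)}\ge\omega\ge1$. In our notation, the bound in their Appendix B.3 is

$$\varepsilon_{{\rm GP},k}+a_k\sqrt{B_k+\frac{M_k^2T}{c_{\tau,k}^2}}+\varepsilon_{\rm init}+\omega\omega_k\big(\varepsilon_{\rm score}+\varepsilon_{\text{post-avg}}\big)+L_k\sqrt{dh}+\omega_kL_kh\,\mathfrak m_2,\tag{8}$$

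where $B_k,M_k,c_{\tau,k}$ are further constants. They take $h\lesssim1/L_k$, and $L_k\ge1$ as in Chen et al. (2023). The latter is automatic when the Lipschitz bound holds at all times, because $p^k_t\to\gamma$. Replacing our condition $h\le1$ by $h\lesssim1$ changes only absolute constants.

Every summand of (7) is at most its counterpart in (8), except possibly

$$\sqrt{(L_k+T)\,dh}\le L_k\sqrt{dh}\,\sqrt{1+T/L_k^2}.$$

Hence (8) follows as printed if $T\lesssim L_k^2$, or if the hidden constant may depend on $T$.

In their steps B.3.2.1 and B.3.2.2, Hu et al. bound an integrand and then omit the length of the interval $[0,T]$. Their argument therefore gives (8) with the last two terms multiplied by $\sqrt T$, as in Chen et al. (2023). Theorem 1 implies this bound for all $T\ge1$. Appendix C shows that (8) itself cannot hold uniformly in $T$.

### B.4 Proof of Theorem 1

By (6), $\mathbb E_p\|x\|^2\le\omega^2\mathfrak m_2^2$. The density $p\propto p^k\ell/\ell_k$ is positive and locally Lipschitz, and B.4.2 shows that $\mathcal I(p)<\infty$. Lemma 1 in B.5 therefore gives

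$$D_{\rm TV}(p,\hat p)\lesssim\underbrace{\|\tilde s_t-\nabla\log p_t\|_\star}_{\mathcal E_1\ \text{(guidance)}}+\underbrace{\sqrt{h(\mathcal I(p)+dT)}+\omega h\,\mathfrak m_2}_{\mathcal E_2\ \text{(discretization)}}+\underbrace{D_{\rm TV}(p_T,\gamma)}_{\mathcal E_3\ \text{(initialization)}}.\tag{9}$$

#### B.4.1 Bounding the Guidance Error $\mathcal E_1$

With $V=\sigma_k^2+\tau^2$, differentiation gives

$$\nabla\log\frac{\ell_k}\ell=\frac{y^\star-\mu_k}V\nabla(\mu_k-f^\star)+\Big(\frac{f^\star-\mu_k}V-\frac{(y^\star-f^\star)\sigma_k^2}{V\tau^2}\Big)\nabla f^\star+\Big(\frac{(y^\star-\mu_k)^2}{V^2}-\frac1V\Big)\frac{\nabla\sigma_k^2}2.$$

Since $V\ge\tau^2$ and $|y^\star-\mu_k|\le1+r_k$, Assumption 1 yields

$$\|\nabla\log(\ell_k/\ell)\|\le\delta_k.\tag{10}$$

By the identity in (6),

$$\tilde s_t-\nabla\log p_t=u_t+\nabla\log\frac{\ell_k\circ\hat x_t}{\ell_k\circ m_t}+\nabla\log\frac{\ell_k\circ m_t}{\ell\circ m_t}+\nabla\log\frac{\ell\circ m_t}{\bar\ell_t}.$$

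The fourth term has seminorm $\epsilon_{\text{post-avg}}$ by definition. The third has norm at most $J_{\max}\delta_k$ everywhere, by (10). With $g=\nabla\log\ell_k$, the second equals

$$(\nabla\hat x_t)^\top\big(g(\hat x_t)-g(m_t)\big)+(\nabla\hat x_t-\nabla m_t)^\top g(m_t).$$

By (2), $\hat x_t-m_t=\lambda_tu_t$, so its norm is at most $\lambda_t(\hat J_{\max}\tilde L_k\|u_t\|+G_k\|\nabla u_t\|_{\rm op})$. Using $p_t\le\omega^2q_t$ on the first two terms, we obtain

$$\mathcal E_1\le\omega\big(\epsilon_{\rm uncond}\sqrt T+\hat J_{\max}\tilde L_k\bar\epsilon_{\rm uncond}+G_k\bar\epsilon_{\rm Hess}\big)+J_{\max}\delta_k\sqrt T+\epsilon_{\text{post-avg}}.$$

#### B.4.2 Bounding the Discretization Error $\mathcal E_2$

Let $s=\nabla\log p$ and $b=\nabla\log p^k$. By (10), $\|s-b\|\le\delta_k$, and so $\|s\|^2\le2\langle s,b\rangle+\delta_k^2$. Both fields grow at most linearly, and $|\operatorname{div}b|\le L_kd$. Hence $pb$ and $\operatorname{div}(pb)=p(\langle s,b\rangle+\operatorname{div}b)$ are integrable, and the latter integrates to zero. It follows that

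$$\mathcal I(p)\le-2\,\mathbb E_p\operatorname{div}b+\delta_k^2\le2L_kd+\delta_k^2.$$

Thus $\mathcal E_2\lesssim\varepsilon_{\rm disc}+\delta_k\sqrt h$.

#### B.4.3 Bounding the Initialization Error $\mathcal E_3$

Let $V\ge\tau^2$ and $z=(y^\star-\mu)/\sqrt V$. The derivatives of $\mathcal N(y^\star;\mu,V)$ in $\mu$ and in $V$ have absolute values

$$\frac{|z|e^{-z^2/2}}{\sqrt{2\pi}\,V}\le L_\tau,\qquad\frac{|z^2-1|e^{-z^2/2}}{2\sqrt{2\pi}\,V^{3/2}}\le L_{\tau,\rm Var}.$$

So $|\ell-\ell_k|\le c_\tau a_k$ everywhere, and

$$D_{\rm TV}(p,p^k)=\frac12\mathbb E_q\Big|\frac\ell Z-\frac{\ell_k}{Z_k}\Big|\le\frac{\mathbb E_q|\ell-\ell_k|+|Z-Z_k|}{2Z}\le a_k.$$

Data processing, Pinsker's inequality and (5) now give

$$\mathcal E_3\le D_{\rm TV}(p,p^k)+D_{\rm TV}(p_T^k,\gamma)\le a_k+\varepsilon_{\rm init}.$$

#### B.4.4 Putting Everything Together

Substitute the three bounds into (9) and use $\delta_k\sqrt h\le J_{\max}\delta_k\sqrt T$. This proves Theorem 1. ∎

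### B.5 Auxiliary Proofs

**Lemma 1 (Sampling error).** *Let $p$ be any positive, locally Lipschitz probability density with $\mathcal I(p)<\infty$ and $M^2:=\mathbb E_p\|x\|^2<\infty$. For any measurable fields $\tilde s_t$, the output law $\hat p$ of (3) satisfies*

$$D_{\rm TV}(p,\hat p)\lesssim\|\tilde s_t-\nabla\log p_t\|_\star+\sqrt{h(\mathcal I(p)+dT)}+hM+D_{\rm TV}(p_T,\gamma).$$

*Proof.* In this proof, a subscript $j$ stands for time $jh$. Put $w_0=e^{2h}-1$, and define the forward chain by $X_0\sim p$ and

$$e^hX_j=X_{j-1}+\sqrt{w_0}\,\xi_j,$$

with independent $\xi_j\sim\gamma$. Then $X_j\sim p_j$. Write $s_j=\nabla\log p_j$ and $\mathcal I_j=\mathcal I(p_j)$. Read backwards, this chain has the transition densities

$$P_j(x\mid y)\propto p_{j-1}(x)\exp\big(-\|x-e^hy\|^2/(2w_0)\big).$$

**Step A. One transition.** Differentiating in $x$ gives

$$\begin{aligned}\nabla_x\log\frac{P_j(x\mid y)}{Q_j(x\mid y)}={}&\big(s_{j-1}(x)-s_j(y)\big)+\frac\beta w(s_j-\tilde s_j)(y)\\&+\Big(1-\frac\beta w\Big)s_j(y)+\Big(\frac1w-\frac1{w_0}\Big)(x-e^hy)+\frac{e^h-\alpha}w\,y.\end{aligned}\tag{11}$$

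The three coefficients on the second line are $O(h)$, $O(1)$ and $O(h)$. For the exponential integrator, the first is $\tanh(h/2)$ and the others vanish. For Euler–Maruyama, the first vanishes and the others lie in $[0,\frac12]$ and $[0,\frac h2]$.

Evaluate (11) at $(x,y)=(X_{j-1},X_j)$. We have $\mathbb E\|X_{j-1}-e^hX_j\|^2=w_0d\lesssim hd$ and $\mathbb E\|X_j\|^2\le e^{-2jh}M^2+d$. Since $Q_j(\cdot\mid y)$ is Gaussian with variance $w\lesssim h$, inequality (4) gives

$$\mathbb E\,D_{\rm KL}\big(P_j(\cdot\mid X_j)\,\|\,Q_j(\cdot\mid X_j)\big)\lesssim h\Big(\Delta_j+\mathbb E_{p_j}\|\tilde s_j-s_j\|^2+h^2\mathcal I_j+hd+h^2e^{-2jh}M^2\Big),\tag{12}$$

where $\Delta_j:=\mathbb E\|s_{j-1}(X_{j-1})-s_j(X_j)\|^2$.

**Step B. Telescoping.** We have $p_j(y)=e^{dh}\big(p_{j-1}*\mathcal N(0,w_0I_d)\big)(e^hy)$. If $\mathcal I_{j-1}<\infty$, then $\nabla p_{j-1}$ is integrable, so the derivative of the convolution may be placed on $p_{j-1}$. This gives

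$$\mathbb E[s_{j-1}(X_{j-1})\mid X_j]=e^{-h}s_j(X_j).\tag{13}$$

By Jensen's inequality and induction, $\mathcal I_j\le e^{2jh}\mathcal I_0<\infty$. By (1), also $\mathcal I_j\le d/(1-e^{-2jh})$. Using the first bound for $jh\le1$ and the second for $jh>1$, we get $h\sum_{j=1}^N\mathcal I_j\lesssim\mathcal I_0+dT$.

Expanding the square in $\Delta_j$ and using (13),

$$\Delta_j=\mathcal I_{j-1}+(1-2e^{-h})\mathcal I_j\le\mathcal I_{j-1}-\mathcal I_j+2h\mathcal I_j.$$

Hence $\sum_j\Delta_j\lesssim\mathcal I_0+dT$. Since $h\sum_{j\ge1}e^{-2jh}\le\frac12$, the sum of (12) over $j$ is

$$\lesssim\|\tilde s_t-\nabla\log p_t\|_\star^2+h(\mathcal I_0+dT)+h^2M^2.$$

By the chain rule, this bounds $D_{\rm KL}(p\|\tilde p)$, where $\tilde p$ is the output law of (3) started from $p_T$. By data processing, $D_{\rm TV}(\tilde p,\hat p)\le D_{\rm TV}(p_T,\gamma)$. Pinsker's inequality completes the proof. ∎

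## C Dependence on the Time Horizon

This appendix justifies the correction made in B.3. It is not used in the proof of Theorem 1.

**Proposition 1.** *For either sampler, there is no absolute constant $C$ such that $D_{\rm TV}(p,\hat p)$ is at most $C$ times (8) under the assumptions of Hu et al.*

*Proof.* The discretized chain has slightly heavier tails than the forward marginals, and we place the score error in those tails.

Take $d=1$, $q=\gamma$, $f^\star=y^\star=0$, $\tau=1$ and the zero GP kernel. Then $p=p^k=\gamma$, $L_k=\mathfrak m_2=1$, and

$$a_k=\delta_k=G_k=\tilde L_k=\epsilon_{\text{post-avg}}=\varepsilon_{\rm init}=0.$$

Fix $h\le\frac12$, and put $\rho=\alpha-\beta\in(0,1)$ and $S=w/(1-\rho^2)$. For the two samplers, $S$ equals $2/(2-h)$ and $(e^h+1)/(3-e^h)$, so $1<S<2$. Fix $\zeta\in(1,S)$.

For a large integer $R$, let $N=\lceil e^{R^2/(2\zeta)}\rceil$ and $s_t^\theta(x)=-x+\chi(x)$. Here $\chi$ is smooth and nondecreasing, vanishes on $(-\infty,R-1]$, and equals $3R/\beta$ on $[R,\infty)$. All assumptions of Hu et al. hold, with

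$$\epsilon_{\rm uncond}^2T\le(3R/\beta)^2e^{-(R-1)^2/2}Nh\longrightarrow0\qquad(R\to\infty),$$

because $\zeta>1$. So (8) tends to $\sqrt h+e^{1/4}h$. As $h$ can be arbitrarily small, it suffices to show that $D_{\rm TV}(p,\hat p)\to1$.

The iterates $W_n=Y_{N-n}$ satisfy

$$W_{n+1}=\rho W_n+\beta\chi(W_n)+\sqrt w\,\xi_n.$$

Let $U_n$ solve the same recursion without $\chi$, with the same start and noise. Each $U_n$ is a centered Gaussian of variance at most $2$, so

$$\mathbb P\big(\min_{n\le N}U_n<-2R\big)\le(N+1)e^{-R^2}\to0.$$

Given $U_n=u\ge-2R$, the variable $U_{n+R}$ is Gaussian with mean at least $-2R\rho^R$ and variance $S(1-\rho^{2R})$. It therefore exceeds $R$ with probability at least $\pi_R=e^{-(1+o(1))R^2/(2S)}$, uniformly in $u$. By the Markov property and $\zeta<S$,

$$\mathbb P\big(-2R\le U_n<R\text{ for all }n\le N\big)\le(1-\pi_R)^{\lfloor N/R\rfloor}\to0.$$

Thus, with probability tending to one, $U$ reaches $[R,\infty)$ by time $N$ and never falls below $-2R$. Since $W_n\ge U_n$ for all $n$, the chain $W$ also reaches $[R,\infty)$ on this event. It then stays there, because $W_n\ge R$ implies $W_{n+1}\ge U_{n+1}+3R\ge R$. Hence $\hat p([R,\infty))\to1$, while $p([R,\infty))\to0$. ∎
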